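# The necessity of the eigengap in the quantum estimation of Betti numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-th Betti number, the dimension of the null space of the $k$-Laplacian, is a basic statistic of topological data analysis. Quantum algorithms estimate it, up to $\varepsilon$ times the size of the complex, at a cost polynomial in $1/\varepsilon$ and $1/\gamma$, where $\gamma$ is the smallest non-zero eigenvalue. We prove that in the query model the dependence on $\gamma$ cannot be removed. Every quantum algorithm needs $2^{\Omega(1/\sqrt\varepsilon)}$ queries, already for the first Betti number of bounded-degree triangulations of closed 3-manifolds, while $2^{O(1/\varepsilon)}$ queries suffice at any fixed degree. The proof hides one bit under a random low-degree polynomial, then glues a manifold whose homology cancels the polynomial exactly. The bound carries over to high-dimensional complexes given by a membership oracle. When the eigengap is large, the same gluing gives an exponential quantum speedup on 3-manifolds.

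## 1 Motivation

The Betti numbers $\beta_k$ count the components, loops, and higher-dimensional holes of a data set. For a large complex, one may settle for an estimate of $\beta_k$ relative to the size of the complex. Elek [9] showed that on bounded-degree complexes the number of local queries needed does not grow with the size. Lloyd, Garnerone, and Zanardi [13] gave a quantum algorithm for the normalized Betti number, now a leading candidate for a speedup in machine learning [4, 11].

That algorithm and its successors count the small eigenvalues of a Laplacian. To count the zero eigenvalues efficiently they need an *eigengap*, which can be exponentially small [5] and which, unlike $\beta_k$, depends on the triangulation. One might therefore hope to avoid it by preconditioning, by reweighting, or by exact arithmetic.

Here, we rule out all such methods in the query model. After setting up the problem (Sections 2 and 3), we prove an exponential lower bound on 3-manifolds (Section 4). We then apply the construction to high-dimensional complexes and to the comparison of classical and quantum estimators (Section 5).

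## 2 Background in Hodge theory and query complexity

**Clique complex.** The clique complex $X$ of a graph has a $k$-simplex for each $(k+1)$-clique. It is the Vietoris–Rips complex of the graph metric at scale one. We write $n_k$ for the number of $k$-simplices and $n=n_0$. A triangulation is *flag* if it is a clique complex.

**$k$-Laplacian and eigengap.** Let $\delta_k$ be the coboundary matrix on real $k$-cochains. The $k$-Laplacian is
$$\mathcal L_k=\delta_k^\top\delta_k+\delta_{k-1}\delta_{k-1}^\top ,\qquad \beta_k=\dim\ker\mathcal L_k .$$
Its eigengap is its smallest non-zero eigenvalue. If $\sigma(B)$ denotes the smallest non-zero singular value of $B$, the eigengap equals $\min\{\sigma(\delta_k),\sigma(\delta_{k-1})\}^2$.

**Walsh transform.** Let $U=\mathbb F_2^m$, with unit vectors $e_i$ and Hamming weight $|u|$. Let $H_i$ act on $\mathbb R^U$ as $\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ in coordinate $i$. Then $F=2^{-m/2}H_1\cdots H_m$ is an orthogonal involution. If $D_w$ is multiplication by a function $w$, then
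$$(FD_wF)_{s',s}=\hat w(s+s'),\qquad \hat w(s)=2^{-m}\sum_u(-1)^{s\cdot u}w(u).\tag{1}$$
The *degree* of $w$ is the largest $|s|$ with $\hat w(s)\ne0$. A *subcube of codimension $j$* is obtained by fixing $j$ coordinates, and its indicator has degree $j$. We write $\chi(u)=(-1)^{|u|}$.

**Quantum queries.** A query to a function $z$ with values in a finite abelian group is the unitary $|u,a\rangle\mapsto|u,a+z(u)\rangle$, its inverse, or a controlled version. All other operations are free.

## 3 Definitions, theoretical aims, and prior works

**Definitions.** An *$\varepsilon$-estimator* knows $n$ and outputs $\beta_k/n$ within $\pm\varepsilon$ with probability at least $2/3$. In our hard families of manifolds, $n_1$ is fixed and of order $n$, so normalizing by $n_1$ changes only constants. The letters $c,C$ denote positive constants that may change from line to line.

**Theoretical aim.** We ask whether some quantum $\varepsilon$-estimator uses $\mathrm{poly}(1/\varepsilon,\log n)$ queries with no assumption on the eigengap. The difficulty in excluding one is that $\beta_k/n$ is robust: adding or removing $\varepsilon n$ simplices changes it by at most $\varepsilon$. A single hard-to-find homology class is therefore invisible. Encoding a long computation step by step does not help either, since the fraction of null vectors shrinks with its length. We need exponential hardness that affects a polynomially large fraction of the spectrum.

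**Prior works.** Elek's estimator [9] rests on Lück's bound for small eigenvalues [15], which leads to a doubly exponential dependence on $1/\varepsilon$. Apers et al. [1] give a classical algorithm whose cost is exponential in $\gamma^{-1/2}\log(1/\varepsilon)$. Black, Maxwell, and Nayyeri [5] exhibit complexes with exponentially small eigengap. Their examples make the spectral algorithms slow, but do not exclude other algorithms.

Most hardness results concern other quantities: exact or multiplicative values of $\beta_k$ [8, 18], counts of small eigenvalues [7, 11], or variants of normalized persistence [14]. Strelchuk et al. [21] prove average-case hardness conditional on the planted clique conjecture. Lowe et al. [14] describe the complexity of the normalized Betti number itself as open. We know of no earlier unconditional quantum lower bound that is superpolynomial in $1/\varepsilon$ and $\log n$.

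## 4 Main result: homology hidden under a low-degree mask

We first state the two assumptions under which the spectral algorithms are efficient.

**Assumption 1.** *$X$ is the clique complex of a graph on $\{1,\dots,n\}$ with degrees at most $\Delta$. A query to a vertex returns its sorted list of neighbors.*

This is the bounded-degree model of [9], for clique complexes. It describes access to a sparse neighborhood graph through a nearest-neighbor data structure.

**Assumption 2.** *The eigengap of $\mathcal L_k$ is at least a known number $\gamma\in(0,1)$.*

Our main theorem shows that Assumption 2 cannot be dropped, even for manifolds.

**Theorem 1.** *There are absolute constants $\Delta,c,C$ such that the following holds for every sufficiently small $\varepsilon$. There is a family of flag triangulations of closed, connected, orientable 3-manifolds, satisfying Assumption 1 with a common $n\le2^{C/\varepsilon}$, on which every quantum $\varepsilon$-estimator of $\beta_1$ needs at least*
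$$2^{c/\sqrt\varepsilon}$$
*queries. Every member has eigengap at least $2^{-C\varepsilon^{-1/2}\log^2(1/\varepsilon)}$.*

The proof (in Supplement A) uses integer functions $z=\xi\chi+\text{mask}$, where $\xi\in\{0,1\}$ and the mask has degree $d\approx\sqrt m/2$. Multiplication by the mask changes the weight of a frequency by at most $d$, whereas multiplication by $\chi$ exchanges low and high weights. One block of $FD_zF$, containing at least a quarter of the rows and columns, is therefore exactly $\xi$ times a permutation matrix. This block can be written with $O(m)$ layers of sparse equations, so $\xi$ controls a fraction $\Omega(1/m)$ of the spectrum. Yet a large random mask hides $\xi$ from $2^{d-1}$ quantum queries.

The two sets of frequencies are the cube version of Ruzsa's niveau sets [17], and the exchange of degrees by parity is familiar from Smolensky [20].

**Corollary 2.** *Suppose that, under Assumptions 1–2 with the $\Delta$ of Theorem 1, a quantum $\varepsilon$-estimator of $\beta_1$ uses $\mathrm{poly}(1/\varepsilon,\log n)\,h(\gamma)$ queries. Then, for all small $\gamma$,*
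$$h(\gamma)\ge\gamma^{-c/(\log\log(1/\gamma))^2}.$$

In particular, no preconditioner achieves a polylogarithmic dependence on $1/\gamma$. For comparison, standard tools give the following upper bounds (Supplement D).

**Proposition 3.** *Fix $\Delta$ and $k$. Under Assumptions 1–2, there are $\varepsilon$-estimators using $O(\varepsilon^{-1}\gamma^{-1/2}\log(1/\varepsilon))$ quantum queries or $2^{O(\gamma^{-1/2}\log(1/\varepsilon))}$ classical queries. Under Assumption 1 alone, $2^{O(1/\varepsilon)}$ quantum queries suffice.*

Thus, for large fixed $\Delta$, the quantum query complexity of estimating $\beta_1/n$ is $\exp(\varepsilon^{-\Theta(1)})$.

**Manifold construction.** The *support graph* $\mathcal G$ of a matrix joins a row to a column when their entry is non-zero. Call $A$ a *layered system with $R$ blocks* if:

- its rows and columns are indexed by $U\times[R_1]$ and $U\times[R_2]$, with $R_1+R_2=R$;
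- its entries are $0,\pm1$, with at most four non-zero entries in each row and column;
- $\mathcal G$ is connected and invariant under the translations of $U$;
- $\mathcal G$ joins $(u,t)$ to $(u',t')$ only if $|u+u'|\le1$.

Algorithm 1 turns such a matrix into a manifold by the classical plumbing construction [16].

> **Algorithm 1: Gluing a layered system**
>
> **Input:** a layered system $A$.
> 1. For $1\le j\le4$, fix a triangulated sphere $P_j$ with $j$ vertex-disjoint open triangles removed. Regard $\mathbb S^1$ as a 3-cycle.
> 2. For each vertex of $\mathcal G$ of degree $j$, take a *tile* $P_j\times\mathbb S^1$. Assign its boundary tori to the incident edges.
> 3. Give each torus coordinates $(s,f)\in(\mathbb R/3\mathbb Z)^2$, along the oriented boundary of $P_j$ and along $\mathbb S^1$.
> 4. For each edge $vw$, glue the two tori by $(s,f)\mapsto A_{vw}\cdot(f,s)$.
>
> **Return:** the barycentric subdivision $X(A)$.

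**Proposition 4.** *$X(A)$ is a flag triangulation of a closed, connected, orientable 3-manifold, with bounded degrees and $\Theta(R2^m)$ vertices. Its vertex set and face numbers depend only on $\mathcal G$, and each neighbor list depends on $O(1)$ signs of $A$. Moreover,*
$$\beta_1=\kappa+2\dim\ker A,\qquad \operatorname{eigengap}(\mathcal L_1)\ge c\min\{\sigma(A)^2,R^{-2}\},$$
*where $\kappa$ depends only on $\mathcal G$. All constants are absolute.*

The formula for $\beta_1$ is standard for plumbings. Supplement B proves it together with the eigengap bound.

## 5 Applications: high-dimensional complexes, quantum speedup, and rank estimation

**High-dimensional complexes.** The algorithm of [13] is usually stated for a complex with $N$ vertices and exponentially many simplices. Given a membership test and a sampler of $k$-simplices, it estimates $\beta_k/n_k$ in time $\mathrm{poly}(N,1/\varepsilon,1/\gamma)$; see [1]. The eigengap is necessary in this model too.

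**Proposition 5.** *For infinitely many $N$, there are a $k$ and a family of simplicial complexes on $N$ vertices, all with the same $k$-skeleton, on which estimating $\beta_k/n_k$ within $N^{-C}$ needs $2^{c\sqrt N}$ quantum membership queries.*

Since the $k$-skeleton is known in advance, the sampler gives no information.

**Quantum speedup on manifolds.** When the eigengap is large, the problem becomes easy for quantum algorithms but remains hard for classical ones.

**Proposition 6.** *For every sufficiently small $\varepsilon$, there is a family of flag triangulations of closed, connected, orientable 3-manifolds, satisfying Assumptions 1–2 with $\gamma=\varepsilon^2$ and $n=2^{\Theta(1/\varepsilon)}$, on which every classical $\varepsilon$-estimator of $\beta_1$ needs $2^{c/\varepsilon}=n^{\Omega(1)}$ queries.*

By Proposition 3, the exponent is optimal up to a factor $\log(1/\varepsilon)$, and $O(\log^2n\log\log n)$ quantum queries suffice on this family. Both propositions are proved in Supplement C.

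**Other applications.** The proof of Theorem 1 also gives a $2^{c/\sqrt\varepsilon}$ quantum lower bound for the normalized rank of a matrix with known support and at most four non-zero entries, each $\pm1$, in every row and column.

Dimension three is the first in which these lower bounds can hold. A closed, connected, orientable surface has $\beta_1=2-n+n_1/3$, so $O(\varepsilon^{-2})$ classical degree samples suffice.

## 6 Conclusion

We have shown that (i) without an eigengap, quantum estimation of normalized Betti numbers has query complexity $\exp(\varepsilon^{-\Theta(1)})$, and (ii) with one, an almost polynomial dependence on it is unavoidable. (iii) The obstruction occurs both on 3-manifolds and on high-dimensional complexes. (iv) A large eigengap permits an exponential quantum speedup on 3-manifolds.

Three questions remain. The exponent of $1/\varepsilon$ in (i) is only located between $1/2$ and $1$. The classical complexity without an eigengap lies between single and double exponential. Finally, our bounds concern oracles, so they do not decide the DQC1-hardness question for explicitly given graphs [11, 14].

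---

# Supplementary Material

## A Proof of the quantum lower bound (Theorem 1)

### A.1 Definition of the system $A_z$

Let $d$ be a large integer and $m=4(d+1)^2$. Define
$$\mathrm{Lo}=\{s:|s|<(m-d)/2\},\qquad \mathrm{Hi}=\{s:|s|>(m+d)/2\}.$$
Complementing all bits is a bijection between these sets. They omit at most $d+1$ weights, each containing at most $2^m/\sqrt m$ points. Hence $|\mathrm{Lo}|\ge2^m/4$.

An integer $b\le m$ will be fixed in A.3. For $z:U\to\mathbb Z$, let $t_i(u)$, $0\le i<b$, be the binary digits of $(z(u)+2^{b-1})\bmod2^b$, and put $\zeta_i=2t_i-1$. Then
$$\sum_{i<b}2^i\zeta_i(u)=2z(u)+1\qquad\text{whenever }|z(u)|<2^{b-1}.\tag{S1}$$

We record each intermediate vector of a computation as an unknown in $\mathbb R^U$, as in a history state [12]. A *butterfly* on the unknowns $v_0,\dots,v_{m/2}$ is the system
$$H_{2t}v_t=H_{2t-1}v_{t-1},\qquad 1\le t\le m/2.\tag{S2}$$
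Each step applies the orthogonal matrix $H_{2t}H_{2t-1}/2$, so $v_{m/2}=Fv_0$.

Let $A_z$ be the matrix of the following homogeneous equations. Products are pointwise.

1. A butterfly on $v_0,\dots,v_{m/2}$. Write $a_b$ for $v_{m/2}$.
2. For $i=b-1,\dots,0$, with the terms $h_b,h'_b$ omitted,
$$a_i=a_{i+1},\qquad h_i=h_{i+1}+h'_{i+1}+\zeta_ia_i,\qquad h'_i=h_i.$$
3. A butterfly on $v'_0,\dots,v'_{m/2}$, where $v'_0$ is the unknown $h_0$.
4. $p=v_0$ and $v_0+\tau p=0$, where $\tau=-1$ on $\mathrm{Lo}$ and $\tau=1$ elsewhere.
5. $p'=v'_{m/2}$ and $v'_{m/2}+\tau'p'=0$, where $\tau'=1$ on $\mathrm{Hi}$ and $\tau'=-1$ elsewhere.

Each row and column has at most four non-zero entries. The support is translation invariant and independent of $z$. It is connected, because the rows and columns at a fixed $u$ are connected and a butterfly flips every bit. Thus $A_z$ is a layered system with $\Theta(m)$ blocks, and each sign depends on at most one value $z(u)\bmod2^b$.

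Call $z$ *admissible of type $\xi\in\{0,1\}$* if $\max|z|<2^{b-1}$ and $z-\xi\chi$ has degree at most $d$.

### A.2 Useful lemmas

The first lemma shows that the nullity of $A_z$ ignores the mask.

**Lemma S1.** *If $z$ is admissible of type $\xi$, then $\dim\ker A_z=(1-\xi)|\mathrm{Lo}|$ and $\sigma(A_z)\ge m^{-C}4^{-b}$.*

**Proof.** A solution is determined by $v_0$. By (S1), it satisfies $v'_{m/2}=FD_{2z+1}Fv_0$. Items 4 and 5 require that $v_0$ be supported on $\mathrm{Lo}$ and that $v'_{m/2}$ vanish on $\mathrm{Hi}$.

For $s\in\mathrm{Lo}$ and $s'\in\mathrm{Hi}$ we have $|s+s'|>d$. By (1), the $(s',s)$ entry of $FD_{2z+1}F$ is therefore $2\xi$ if $s'$ is the complement of $s$, and zero otherwise. This gives the nullity.

Now take any vector $x$ of unknowns and put $\rho=\|A_zx\|$. By item 4, the part of $v_0$ outside $\mathrm{Lo}$ has norm at most $\rho$. Let $\tilde v_0$ be the part on $\mathrm{Lo}$. Let $\tilde x$ start from $\tilde v_0$ and solve every equation except the second one of item 5.

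The discrepancy between $x$ and $\tilde x$ grows by at most $\rho$ at each butterfly or copying step. From $h_{i+1}$ to $h_i$ it at most doubles and gains $O(m\rho)$. Hence $\|x-\tilde x\|\le m^C2^b\rho$.

If $\xi=0$, then $\tilde x\in\ker A_z$. If $\xi=1$, item 5 and the block computed above give $\|\tilde v_0\|\le m^C2^b\rho$, and so $\|\tilde x\|\le m^C4^b\rho$. In both cases, $x$ is within $m^C4^b\rho$ of the kernel. ∎

For $t\in\mathbb R/\mathbb Z$, let $\|t\|$ be its distance to zero. For $\theta:U\to\mathbb R/\mathbb Z$ and $Q\subseteq U$, write $\theta(Q)=\sum_{u\in Q}\theta(u)$. Let $\mathcal Q$ be the set of subcubes of codimension at most $d$, so that $|\mathcal Q|\le(2m+1)^d$. The next lemma says that a sparse $\theta$ is stably determined by its sums over $\mathcal Q$.

**Lemma S2.** *There is $\Lambda=2^{O(d\log^2m)}$ such that every $\theta:U\to\mathbb R/\mathbb Z$ supported on at most $2^d$ points satisfies*
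$$\max_u\|\theta(u)\|\le\Lambda\max_{Q\in\mathcal Q}\|\theta(Q)\|.$$

**Proof.** By translation it suffices to bound $\|\theta(0)\|$, which we may assume is positive.

*Step 1: a subcube of moderate codimension.* We use the isolating polynomial of [2]. Choose $j$ uniformly from $\{0,\dots,\lceil\log_2m\rceil\}$, and put each coordinate in a set $I$ independently with probability $2^{-j}$.

Let $u\neq0$ have weight $w$. For the $j$ with $2^{j-1}<w\le2^j$, the event $\sum_{i\in I}u_i=1$, with the sum taken in $\mathbb Z$, has probability
$$w2^{-j}(1-2^{-j})^{w-1}\ge1/(2e).$$
Its overall probability is thus at least $c/\log m$. By a union bound, there are $K=O(d\log m)$ sets $I_1,\dots,I_K$ for which
$$p(u)=\prod_{l=1}^K\Big(1-\sum_{i\in I_l}u_i\Big)$$
vanishes at every non-zero point of the support of $\theta$.

Since $p$ is integer valued and $p(0)=1$, we have $\theta(0)=\sum_up(u)\theta(u)$. Expanding the product writes $p$ as a signed sum of at most $(m+1)^K$ subcube indicators, each of codimension at most $K$. One of these subcubes, $Q_0$, satisfies
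$$\|\theta(Q_0)\|\ge(m+1)^{-K}\|\theta(0)\|.$$

*Step 2: lowering the codimension.* Put $\lambda=2(d+1)$. Among all subcubes, choose $Q$ maximizing $\lambda^{-\operatorname{codim}Q}\|\theta(Q)\|$. We claim that $Q\in\mathcal Q$.

Otherwise, let $J$ consist of $d+1$ of its fixed coordinates. For $I\subseteq J$, obtain $Q_I$ by freeing the coordinates in $I$, and $Q^I$ by flipping them. Inclusion–exclusion gives
$$\theta(Q^I)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\theta(Q_{I'}).$$
By maximality, $\|\theta(Q_{I'})\|\le\lambda^{-|I'|}\|\theta(Q)\|$. Separating the term $I'=\emptyset$ yields
$$\|\theta(Q^I)\|\ge\big(2-(1+1/\lambda)^{d+1}\big)\|\theta(Q)\|\ge(2-\sqrt e)\|\theta(Q)\|>0.$$
All $2^{d+1}$ disjoint subcubes $Q^I$ then meet the support of $\theta$, a contradiction.

So $Q\in\mathcal Q$, and maximality gives $\|\theta(Q)\|\ge\lambda^{-K}\|\theta(Q_0)\|$. Take $\Lambda=(\lambda(m+1))^K$. ∎

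We now define the random mask. Put $\eta=1/(200\cdot4^d\Lambda)$. On $\mathbb R/\mathbb Z$, let
$$\varphi(x)=\eta^{-1/2}\cos\frac{\pi x}{2\eta}\quad\text{for }|x|\le\eta,\qquad \varphi(x)=0\quad\text{otherwise}.$$
This function has unit $L^2$ norm, so its squared Fourier coefficients form a probability distribution on $\mathbb Z$. Draw independent integers $r_Q$, $Q\in\mathcal Q$, from this distribution. Parseval's identity gives
$$\mathbb E\,r_Q^2=\frac{\|\varphi'\|_2^2}{4\pi^2}=\frac1{16\eta^2}.\tag{S3}$$
Set
$$z_\xi=\xi\chi+\sum_{Q\in\mathcal Q}r_Q\mathbf 1_Q.$$

**Lemma S3.** *Let $P$ be any positive integer. If a quantum algorithm makes $q\le2^{d-1}$ queries to $z_\xi\bmod P$, its acceptance probabilities for $\xi=0$ and $\xi=1$ differ by less than $1/10$.*

**Proof.** We purify the oracle and view it in the Fourier domain, as in [22], and then use a hybrid argument [3]. Write $\mathrm e(t)=\exp(2\pi it)$.

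*The purified oracle.* After a Fourier transform of the answer register, a query multiplies $|u,\alpha\rangle$ by $\mathrm e(\alpha z_\xi(u))$, where $\alpha\in P^{-1}\mathbb Z/\mathbb Z$. This form includes inverse and controlled queries.

Add a register $L^2((\mathbb R/\mathbb Z)^{\mathcal Q})$ in the state $\prod_Q\varphi(x_Q)$. Control the mask on its orthonormal basis $\mathrm e(-\langle r,x\rangle)$, $r\in\mathbb Z^{\mathcal Q}$. Tracing out this register reproduces the average over masks.

Put $\mathbf a_u=(\mathbf 1_Q(u))_{Q\in\mathcal Q}$. On the component $|u,\alpha\rangle$, the query acts by
$$(O_\xi\psi)(x)=\mathrm e(\xi\alpha\chi(u))\,\psi(x-\alpha\mathbf a_u).\tag{S4}$$

*The reachable set.* For $\theta:U\to P^{-1}\mathbb Z/\mathbb Z$, define
$$B_\theta=\{x:\|x_Q-\theta(Q)\|\le\eta\text{ for all }Q\in\mathcal Q\},\qquad \omega_\theta=\mathrm e\Big(\sum_u\chi(u)\theta(u)\Big).$$
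Call $\theta$ *$t$-sparse* if its support has at most $t$ points. The initial state is supported on $B_0$. By (S4), the state after $t$ queries is supported on the union of the $B_\theta$ with $\theta$ $t$-sparse.

Suppose $\theta,\theta'$ are $q$-sparse and $B_\theta$ meets $B_{\theta'}$. Then $\theta-\theta'$ is $2q$-sparse, and its sums over $\mathcal Q$ have norm at most $2\eta$. Lemma S2 gives
$$|\omega_\theta-\omega_{\theta'}|\le2\pi\cdot2q\cdot2\Lambda\eta=:\nu.\tag{S5}$$

*The hybrid.* List the finitely many $q$-sparse functions, starting with zero. Let $\Omega(x)=\omega_\theta$ for the first $\theta$ with $x\in B_\theta$, and let $\Omega(x)=1$ if there is none. Multiplication by $\Omega$ is a unitary on the added register, and it fixes the initial state.

Let $x\in B_\theta$ with $\theta$ $(q-1)$-sparse, and put $\theta'=\theta+\alpha\mathbf 1_{\{u\}}$. Then $x+\alpha\mathbf a_u\in B_{\theta'}$ and $\omega_{\theta'}=\mathrm e(\alpha\chi(u))\omega_\theta$. Two applications of (S5) give
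$$\big|\Omega(x+\alpha\mathbf a_u)-\mathrm e(\alpha\chi(u))\Omega(x)\big|\le2\nu.$$
This bound is pointwise, and the components $|u,\alpha\rangle$ are orthogonal. Hence $\|(\Omega O_0-O_1\Omega)\psi\|\le2\nu$ for each state $\psi$ that precedes a query.

Since $\Omega$ commutes with the other operations of the algorithm, the final states satisfy
$$\|\psi_1-\Omega\psi_0\|\le2q\nu=16\pi q^2\Lambda\eta\le\pi/50<1/10.$$
The states $\Omega\psi_0$ and $\psi_0$ give the same acceptance probability. The trace distance of two unit vectors is at most their Euclidean distance, which finishes the proof. ∎

### A.3 Proofs of Theorem 1 and Corollary 2

**Proof of Theorem 1.** By (S3) and Markov's inequality, $\sum_Q|r_Q|\le25|\mathcal Q|/\eta$ with probability at least $0.99$. Let $b$ be the least integer with
$$2^{b-1}>1+25|\mathcal Q|/\eta.$$
Then $z_\xi$ is admissible of type $\xi$ with probability at least $0.99$. Also $b=O(d\log^2d)$, so $b\le m$ for large $d$.

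The hard family consists of the manifolds $X(A_z)$ with $z$ admissible. By Proposition 4 and Lemma S1, they have a common $n=\Theta(m2^m)$ and eigengap at least $2^{-O(d\log^2d)}$. The ratio $\beta_1/n$ takes one known value for each type, and these values differ by
$$2|\mathrm{Lo}|/n\ge2c_0/m$$
for an absolute constant $c_0$. Choose the largest $d$ with $\varepsilon<c_0/m$. Then $d=\Theta(\varepsilon^{-1/2})$, which gives the stated bounds on $n$ and the eigengap.

Consider an $\varepsilon$-estimator for this family with $q$ queries. The complex $X(A_z)$ is defined for every integer function $z$. A query to it can be simulated with $O(1)$ queries to $z\bmod2^b$, by computing and then uncomputing the relevant signs.

Run the estimator on $X(A_{z_\xi})$ and output the type whose value is nearer to the estimate. For each $\xi$, the output is correct with probability at least $0.99\cdot2/3=0.66$. The probabilities of outputting $1$ therefore differ by at least $0.32$. Lemma S3 forces $q\ge c2^d$. ∎

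**Proof of Corollary 2.** Given a small $\gamma$, choose $\varepsilon$ so that the eigengap bound of Theorem 1 equals $\gamma$. Then
$$\varepsilon^{-1/2}=\Theta\!\left(\frac{\log(1/\gamma)}{(\log\log(1/\gamma))^2}\right).$$
Since $\log n=O(1/\varepsilon)$, Theorem 1 gives $h(\gamma)\ge\varepsilon^{O(1)}2^{c/\sqrt\varepsilon}$. The polynomial factor is absorbed by decreasing $c$. ∎

## B Proof of the gluing properties (Proposition 4)

**The triangulation.** Each boundary torus is a $3\times3$ square grid. The gluing maps preserve this grid and have determinant $-1$. The result is therefore a closed orientable manifold with a regular cell structure, and it is connected because $\mathcal G$ is. Its barycentric subdivision is the order complex of the face poset, which is flag.

There are $R2^m$ tiles, of four possible kinds, and each cell lies in at most two tiles. This gives the bounds on size and degree. Name each cell of a gluing torus by its name in the row tile. The vertex set and face numbers are then independent of the signs, and a neighbor list involves only the signs at two tiles.

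**The Betti number.** Write $X=X'\cup X''$, where $X'$ and $X''$ are the disjoint unions of the row tiles and of the column tiles. Their intersection $Z$ is a disjoint union of tori. Let
$$M_j:H^j(X')\oplus H^j(X'')\to H^j(Z)$$
be the difference of the restriction maps. The Mayer–Vietoris sequence gives
$$\beta_1(X)=\dim\operatorname{coker}M_0+\dim\ker M_1.$$
The map $M_0$ is the incidence matrix of $\mathcal G$, so its cokernel has dimension $\beta_1(\mathcal G)$.

A class in $H^1$ of tile $v$ is specified by its value $x_v$ on $\mathbb S^1$ and its values $y_{vw}$ on the boundary circles of $P_j$. The only constraint is $\sum_wy_{vw}=0$. Put $\bar A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. Up to signs, the coordinates of $M_1(x,y)$ are
$$\rho_{vw}=y_{vw}-\bar A_{vw}x_w,\tag{S6}$$
one for each ordered pair of adjacent vertices. Thus $\ker M_1\cong\ker\bar A$. Its dimension is $2\dim\ker A+(R_1-R_2)2^m$, which proves the formula.

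**Singular values of $M_0$ and $M_1$.** We give cohomology the Euclidean norms in the above coordinates.

The graph Laplacian of $\mathcal G$ commutes with translations, so it has an eigenbasis in which each vector transforms by a character of $U$. Such a vector is invariant under a subgroup of index at most two. It therefore descends to an eigenvector, with the same eigenvalue, of a connected quotient multigraph on at most $2R$ vertices.

On this quotient, a unit vector with mean zero has two values differing by at least $(2R)^{-1/2}$. Cauchy–Schwarz along a path joining them shows that its energy is at least $(2R)^{-2}$. Hence $\sigma(M_0)\ge1/(2R)$.

Next, let $\rho$ be given by (S6). Summing over $w$ gives $(\bar Ax)_v=-\sum_w\rho_{vw}$. There is thus an $x'$ with $\bar Ax'=\bar Ax$ and $\|x'\|\le2\|\rho\|/\sigma(A)$. Set $y'_{vw}=\rho_{vw}+\bar A_{vw}x'_w$. Then $\sum_wy'_{vw}=0$, and $(x',y')$ has the same image as $(x,y)$. Hence $\sigma(M_1)\ge c\min\{1,\sigma(A)\}$.

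**The eigengap.** It remains to show that
$$\sigma(\delta_j)\ge c\min\{1,\sigma(M_j)\},\qquad j=0,1.\tag{S7}$$
The components of $X'$, $X''$ and $Z$ come from a fixed finite list. On these three spaces, therefore, the following operations have absolutely bounded norm: taking the least primitive of an exact cochain, taking the class of a cocycle, and taking the harmonic representative of a class.

Let $\omega=\delta_j\phi$ be an exact cochain on $X$. Choose primitives $\phi',\phi''$ of $\omega$ on $X',X''$ with norms at most $C\|\omega\|$. On $Z$, the cocycle $\phi'-\phi''$ has class
$$M_j([\phi'-\phi],[\phi''-\phi]).$$
This class lies in the image of $M_j$ and has norm at most $C\|\omega\|$. By subtracting from $\phi',\phi''$ cocycles of norm at most $C\|\omega\|/\sigma(M_j)$, we make it zero.

If $j=0$, the two primitives now agree on $Z$. If $j=1$, their difference on $Z$ is $\delta_0\vartheta$ with $\|\vartheta\|\le C(\|\phi'\|+\|\phi''\|)$. Extend $\vartheta$ by zero to $X'$ and subtract its coboundary from $\phi'$, after which they agree.

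The two primitives glue to a primitive of $\omega$ with norm at most $C(1+1/\sigma(M_j))\|\omega\|$. This proves (S7). ∎

## C Proofs of the applications (Section 5)

### C.1 Proof of Proposition 5: complexes on few vertices

Let $k=m+1$. We construct a complex $\Gamma_z$ on $\Theta(m)$ vertices with $\beta_k(\Gamma_z)=\dim\ker A_z$.

**Localizing the equations.** Consider a translation orbit of entries joining row $(u,t')$ to the variable $x(u+e_i,t)$. Introduce two new variable types $p^0,p^1$ and the equations
$$x(u,p^a)=x(u+e_i,p^a)\quad(a=0,1),\qquad x(u,p^{u_i})=x(u,t).$$
In row $(u,t')$, replace $x(u+e_i,t)$ by the equal quantity $x(u,p^{1-u_i})$. The new variables are determined by the old ones, so the nullity is unchanged.

Do this for every such orbit. Each equation is now either a *transfer* $x(u,p)=x(u+e_i,p)$, or a *local* equation in at most four variables at the same $u$. There are $O(m)$ types of variables and equations.

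**Variables and equations as simplices.** Take $2m$ *bit vertices* $(i,a)$, and let $V_u=\{(i,u_i):i\le m\}$. Add *auxiliary vertices*: a separate oriented edge $E_t$ for each variable type, and an apex for each type of local equation. Order the bit vertices first, lexicographically.

Represent the variable $x(u,t)$ by the $k$-simplex $V_u\cup E_t$. Represent a transfer by the $(k+1)$-simplex $V_u\cup V_{u+e_i}\cup E_p$.

For a local equation at $u$ with $\ell$ terms, direct their edges according to their signs. Join them by connecting edges into a path $w_1,\dots,w_{2\ell}$. If $o$ is the apex, represent the equation by the simplices
$$V_u\cup\{o,w_j,w_{j+1}\},\qquad 1\le j<2\ell.$$
Declare the simplices $V_u\cup\{o,w_j\}$ with $1<j<2\ell$ to be additional variables.

Consider a $k$-cochain that vanishes off the variables. It is closed on a transfer simplex exactly when the transfer holds. It is closed on the simplices of a local equation exactly when the additional variables are the partial sums along the path and the total sum is zero. Such cochains that are closed on all equation simplices therefore form a space isomorphic to $\ker A_z$.

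**The complex.** Let $\mathcal K$ consist of the vertex sets of size at most $k+1$ that contain at most three auxiliary vertices and at most one full pair $\{(i,0),(i,1)\}$. It contains the variables and all facets of the equation simplices.

Let $\Gamma^0$ be the cone, with a new apex, over $\mathcal K$ with the variable simplices removed. Obtain $\Gamma_z$ from $\Gamma^0$ by adding the variable and equation simplices. Since $\Gamma^0$ is contractible,
$$H^k(\Gamma_z)\cong H^k(\Gamma_z,\Gamma^0)\cong\ker A_z.$$

The $k$-skeleton of $\Gamma_z$ is that of the cone over $\mathcal K$, so it is independent of $z$. A set in $\mathcal K$ of size at least $k$ misses at most three pairs, so $n_k\le2^mm^{O(1)}$. Membership of any set depends on at most one local equation, hence on $O(1)$ values of $z\bmod2^b$.

For admissible $z$, Lemma S1 shows that $\beta_k/n_k$ is zero when $\xi=1$ and at least $m^{-O(1)}$ when $\xi=0$. As in A.3, Lemma S3 gives the lower bound $c2^d=2^{\Omega(\sqrt N)}$. ∎

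### C.2 Proof of Proposition 6: classical hardness with an eigengap

**Two involutions.** Let $m$ be even. Choose a uniform subspace $S\subset U$ of dimension $m/2$ and a uniform $s_0\notin S$. Given these and $\xi\in\{0,1\}$, choose $f,g:U\to\{\pm1\}$ independently and uniformly subject to
$$f(u+s)=(-1)^\xi f(u)\quad(s\in s_0+S),\qquad g(u+y)=(-1)^{y\cdot s_0}g(u)\quad(y\in S^\perp).$$
The second condition forces $\hat g$ to be supported on $s_0+S$. By (1), the involution $G=FD_gF$ satisfies $D_fG=(-1)^\xi GD_f$. Hence
$$(FD_gFD_f)^2=(-1)^\xi I.\tag{S8}$$

**The manifolds.** Join four butterflies (S2) end to end in a cycle. Absorb $D_f,D_g,D_f,D_g$ into the right-hand sides of their respective first equations. This gives a layered system $A$ with $4m$ blocks and fixed support.

Each of its $2m$ steps is orthogonal, and their product is (S8). After orthogonal changes of basis in the rows and columns, $A$ becomes $\sqrt2(I-\Sigma)$, where $\Sigma$ is the cyclic shift of $2m$ blocks with one sign $(-1)^\xi$. Its singular values are
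$$2\sqrt2\,\Big|\sin\frac{\pi(2j+\xi)}{4m}\Big|,\qquad 0\le j<2m,$$
each repeated $2^m$ times. Thus $\dim\ker A=(1-\xi)2^m$ and $\sigma(A)\ge1/m$.

By Proposition 4, $X(A)$ has eigengap at least $c/m^2$, and the two values of $\beta_1/n$ differ by at least $c/m$. Let $m$ be the largest even integer below $c_1/\varepsilon$. For a sufficiently small constant $c_1$, the eigengap is at least $\varepsilon^2$ and an $\varepsilon$-estimator determines $\xi$.

**The query bound.** We use Simon's collision argument [19]. Fix a deterministic algorithm making $q$ distinct queries to $f$ and $g$. A *collision* is a pair of $f$-queries differing by an element of $S+\langle s_0\rangle$, or a pair of $g$-queries differing by an element of $S^\perp$.

Until a collision occurs, the answers can be coupled with uniform signs that are independent of each other and of $(S,s_0)$. In the run with those signs, the queries are independent of $(S,s_0)$. Each pair then collides with probability at most $2^{1-m/2}$.

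The transcripts for $\xi=0$ and $\xi=1$ are therefore within total variation distance $2q^22^{-m/2}$. Averaging extends this to randomized algorithms, so determining $\xi$ needs $\Omega(2^{m/4})$ queries. A query to $X(A)$ costs $O(1)$ queries to $f$ and $g$, which proves the proposition. ∎

## D The upper bounds (Proposition 3)

We use the following consequence of sparse block encoding and singular value thresholding [10]. Suppose $B$ has $O(1)$ non-zero entries in each row and column, all $\pm1$, whose positions and values can be found with $O(1)$ queries. Then $O(\gamma^{-1/2}\log(1/\alpha))$ queries implement a test that accepts a unit vector $v$ with probability $\langle v,\phi(B^\top B)v\rangle$, where
$$0\le\phi\le1,\qquad\phi(0)\ge1-\alpha,\qquad\phi(t)\le\alpha\ \text{ for }t\ge\gamma.$$

**Proof.** Let $B$ stack $\delta_k$ and $\delta_{k-1}^\top$, so that $B^\top B=\mathcal L_k$. We may assume $k\le\Delta$, and we put $J=\binom\Delta k$. Choose a uniform vertex $v$ and a uniform $j\le J$. Apply the test to the $j$-th $k$-simplex whose least vertex is $v$, and reject if there is none.

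The acceptance probability is $\operatorname{tr}\phi(\mathcal L_k)/(Jn)$. Amplitude estimation [6] finds it within $\varepsilon/(3J)$ using $O(1/\varepsilon)$ runs. If $N_\gamma$ counts the eigenvalues in $(0,\gamma)$ and $\alpha=\varepsilon/(3J)$, then
$$|\operatorname{tr}\phi(\mathcal L_k)-\beta_k|\le N_\gamma+\varepsilon n/3.$$
Under Assumption 2, $N_\gamma=0$, which gives the first quantum bound.

For the classical bound, take for $\phi$ a squared, shifted and rescaled Chebyshev polynomial of degree $O(\gamma^{-1/2}\log(1/\varepsilon))$ with the same three properties on the spectrum; compare [1]. A diagonal entry of $\phi(\mathcal L_k)$ is determined by a ball whose radius has that order. It suffices to average $O(\varepsilon^{-2})$ entries.

Without Assumption 2, we use Lück's argument [15]. The product of the non-zero eigenvalues of $\mathcal L_k$ is, up to sign, a non-zero coefficient of its integer characteristic polynomial. It is therefore at least one. All eigenvalues are at most a constant $C\ge2$, so $1\le\gamma^{N_\gamma}C^{n_k}$, that is,
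$$N_\gamma\le\frac{n_k\log C}{\log(1/\gamma)}.$$
Choosing $\gamma=2^{-C'/\varepsilon}$ with $C'$ large makes this at most $\varepsilon n/3$. The same quantum algorithm then succeeds with $2^{O(1/\varepsilon)}$ queries. ∎
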